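\documentclass[aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tk}{\tilde\kappa}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\begin{document}

\title{Generalization properties of polynomial Support Vector Machines
from a change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A short proof is given of the saddle point equations that Risau-Gusman and
Gordon obtained with replicas for polynomial Support Vector Machines with
anisotropic Gaussian features. A change of variables and the expansion of one
determinant show that the law of the optimal weights and multipliers is
dominated, up to a factor of order $\sqrt N$, by that of a problem containing
only two Gaussian vectors. The latter is solved by the law of large numbers.
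This yields the margin, the overlaps, the generalization error and the fraction
of Support Vectors for any number of feature subspaces, and shows that the
equations have exactly one solution. No Gaussian comparison theorem and no
random matrix asymptotics are used.
\end{abstract}

\maketitle

\section{Introduction}

Since Gardner's work~\cite{Gardner}, Statistical Mechanics has supplied exact
learning curves for many classifiers trained on random examples. The replica
method reduces a problem with many weights to a few equations between order
parameters. The equations are usually right, but their proofs tend to be much
longer than the calculation that suggested them.

A Support Vector Machine (SVM)~\cite{CV} sends its inputs to a feature space and
separates the two classes there by the Maximal Margin Hyperplane (MMH). The
training patterns nearest to this hyperplane are the Support Vectors (SV).
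Dietrich, Opper and Sompolinsky~\cite{DOS} and Buhot and Gordon~\cite{BG} found
very different learning curves for two normalizations of the quadratic features.
Risau-Gusman and Gordon~\cite{RG} brought both into one model. The linear and the
quadratic features form two Gaussian subspaces, whose relative dimension and
variance are free parameters. Their main result is a system of five equations
that determines the margin, the overlaps with the teacher, the generalization
error and the fraction of SVs.

Two lines of rigorous work are close to this result. The first rests on
Y.~Gordon's min-max inequality~\cite{Gordon}, which becomes two-sided for convex
problems~\cite{Stojnic,TOH}. With it, Montanari, Ruan, Sohn and Yan~\cite{MRSY}
determined the margin and the error of the MMH for general covariances and noisy
labels, and Loureiro et al.~\cite{Loureiro} treated general convex losses and
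teachers. This method compares optimal \emph{values}, as does its recent extension
to matrix variables~\cite{GMH}. Properties of the optimal weights are recovered
afterwards, by restricting or perturbing the problem. The second line counts
stationary points with the Kac--Rice formula~\cite{MBB,AMS}. Asgari, Montanari and
Saeed~\cite{AMS} showed that it is sharp for smooth convex losses. They evaluate
the Kac--Rice determinant by random matrix theory and then analyze a rate function
on probability measures.

In the present paper we prove the equations of~\cite{RG} by a shorter route. We
write the density of the optimal weights and multipliers by a change of variables,
as in the Kac--Rice approach, but we never evaluate it. We compare it, point by
point and at finite size, with the corresponding density for Y.~Gordon's auxiliary
problem. The two differ only through their Jacobians. One contains a Gaussian
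matrix, the other contains two scalars, and an expansion in minors shows that the
first is on average the smaller. To our knowledge this comparison is new.

The other ingredients have known sources. The expansion of the determinant is a
form of the Godsil--Gutman identity~\cite{GG}. Encoding multipliers and slacks in a
single vector goes back to Minty~\cite{Minty}. The approximate solution of the
auxiliary problem is the one suggested by the cavity method~\cite{Mezard}; see also
\cite{MH} for the stationarity conditions of that problem. Reading the saddle point
equations as optimality conditions is an idea used in~\cite{MRSY}.

Section~\ref{sec:model} defines the model, states the theorem, and shows that the
equations can be solved and agree with those of~\cite{RG}. Convergence and
uniqueness are proved in section~\ref{sec:results}. In section~\ref{sec:discussion}
we compare the proof with the earlier ones and delimit its scope, and
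section~\ref{sec:conclusion} concludes.

\section{The model}
\label{sec:model}

The feature space $\RR^{\tilde N}$ is the sum of $L$ orthogonal subspaces of
dimensions $\lfloor\delta_jN\rfloor$. The $M=\lfloor\alpha N\rfloor$ patterns
$\xi^\mu$ are independent centered Gaussian vectors. Their covariance $\Sigma$ is
$\sigma_j^2$ times the identity on subspace $j$. Their classes are
$\tau^\mu={\rm sign}(\xi^\mu\cdot w^*)$, where the teacher $w^*$ has a fixed fraction
of its squared norm in each subspace. The positive numbers
$\alpha,\delta_j,\sigma_j$ are held fixed as $N\to\infty$. The MMH is the direction
$w$ that attains
\[
\kappa_{max}=\max_{w\ne0}\,\min_\mu\,\tau^\mu\xi^\mu\cdot w/|w| .
\]
Its generalization error $\epsilon_g$ is the probability of misclassifying a new
pattern, and $\rho_{SV}$ is the fraction of the indices $\mu$ that attain the
minimum. The model of~\cite{RG} has $L=2$, $(\delta_1,\delta_2)=(1,\Delta)$ and
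$(\sigma_1,\sigma_2)=(1,\sigma)$. The teacher's fraction in the second subspace is
called $Q^*$.

It is convenient to use the variables $v=\Sigma^{1/2}w$ and
$e=\Sigma^{1/2}w^*/|\Sigma^{1/2}w^*|$. Then $\epsilon_g=\pi^{-1}\arccos(e\cdot v/|v|)$.
The matrix with rows $\tau^\mu\Sigma^{-1/2}\xi^\mu$ is
\begin{equation}
Y=se^T+G .
\label{eq.Y}
\end{equation}
The $s_\mu$ are absolute values of standard Gaussians, the rows of $G$ are standard
Gaussian vectors of $e^\perp$, and all of these are independent. Write
$e=\sum_je_jn_j$, with constants $e_j\ge0$ and $n_j$ a unit vector of subspace $j$.
The \emph{order parameters} of a vector $v$ are $r_j=n_j\cdot v$ and the norm $p_j$
of its component orthogonal to $n_j$ in subspace $j$.

We collect them in $\bar v=(r_j,p_j)_{j\le L}\in\RR^{2L}$, and put
$\bar e=(e_j,0)_{j\le L}$ and $h=(0,\sqrt{\delta_j})_{j\le L}$. To any
$\bar v\in\RR^{2L}$ we attach
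\[
R=\bar e\cdot\bar v,\qquad p=|\bar v-R\bar e|,\qquad
\bar w^2=\sum_j\frac{r_j^2+p_j^2}{\sigma_j^2}.
\]
Let $s$ be distributed like $s_1$, let $z$ be an independent standard Gaussian, and
let $\tk>0$. Define
\[
T=Rs+pz,\qquad U=(\tk-T)_+,\qquad \rho=\PP(U>0),\qquad q=\E U^2,\qquad
m=\sqrt{2/\pi}\;\E(\tk-pz)_+ .
\]
Note that $q>0$. When $p>0$, integration by parts gives
\begin{equation}
\E[zU]=-p\rho,\qquad \E[sU]=m-R\rho,\qquad
\tk\,\E U=\E[U(U+T)]=q+mR-\rho|\bar v|^2 ,
\label{eq.parts}
\end{equation}
where $m$ is the boundary term at $s=0$. The saddle point equations, for the
unknowns $\tk>0$, $\nu>0$ and a unit vector $\bar v$, are
\begin{equation}
d_jr_j=\alpha m\,e_j,\qquad d_jp_j=\sqrt{\alpha q\,\delta_j},\qquad
h\cdot\bar v=\sqrt{\alpha q},\qquad\text{where } d_j=\alpha\rho+\nu/\sigma_j^2 .
\label{eq.sp}
\end{equation}

\medskip\noindent\textbf{Theorem.} \emph{Equations (\ref{eq.sp}) have exactly one
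solution. As $N\to\infty$, the order parameters of the MMH, normalized by $|v|=1$,
converge to $\bar v$, and}
\begin{equation}
\kappa_{max}\to\tk/\bar w,\qquad \epsilon_g\to\pi^{-1}\arccos R,\qquad
\rho_{SV}\to\rho .
\label{eq.limits}
\end{equation}
\emph{The convergence holds almost surely and for the averages over training sets.}
\medskip

We first show that a solution exists. Take $\tk=1$ and minimize $\bar w^2$ over the
closed set $\{\bar v\in\RR^{2L}:\sqrt{\alpha q}\le h\cdot\bar v\}$. This set contains
$h+R\bar e$ for large $R$, because $q$ then tends to $0$. It does not contain the
origin, so a minimizer saturates the constraint. There $h\cdot\bar v>0$, whence $p>0$
and the constraint is continuously differentiable. Since $\sqrt q$ is homogeneous in
$(\bar v,\tk)$, we may rescale both so that $|\bar v|=1$. By (\ref{eq.parts}),
$\nabla q=-2(m\bar e-\rho\bar v)$, and therefore
\[
\sqrt{\alpha q}\;\nabla\big(h\cdot\bar v-\sqrt{\alpha q}\big)
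=\sqrt{\alpha q}\,h+\alpha m\bar e-\alpha\rho\bar v .
\]
The scalar product of this vector with $\bar v$ is $\alpha\tk\,\E U>0$. By Lagrange's
rule the vector equals $\nu\nabla\bar w^2/2$ for some $\nu>0$. This is (\ref{eq.sp}).

We next check that the theorem is the result of~\cite{RG}. There, $Q$ is the fraction
of $|w|^2$ in the second subspace, and $R_u$, $R_\sigma$ are the cosines between
student and teacher in the two subspaces. Let $0<Q^*<1$, and put
$\Delta_\sigma=\sigma^2Q/(1-Q)$ and $\Delta_\sigma^*=\sigma^2Q^*/(1-Q^*)$. With
$\bar v_j=(r_j,p_j)$, the two sets of variables are related by
\begin{equation}
|\bar v_2|^2=\Delta_\sigma|\bar v_1|^2=\frac{\Delta_\sigma}{1+\Delta_\sigma},\qquad
r_1=R_u|\bar v_1|,\qquad r_2=R_\sigma|\bar v_2|,\qquad e_2^2=\Delta_\sigma^*e_1^2 .
\label{eq.dict}
\end{equation}
The density of $T$ is $2H(-tR/\sqrt{1-R^2})\,Dt$, where $Dt$ is the standard Gaussian
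measure and $H(y)=\int_y^\infty Dt$. Hence the three integrals of~\cite{RG} are
$I_1=q/2$, $I_2=m/2$ and $I_3=\tk\,\E U/2$. The equations of that paper, for the
unknowns $0<Q,R_u,R_\sigma<1$ and $x,\tk>0$, read
\begin{align}
2\frac{\alpha}{\Delta}\Delta_\sigma I_1&=(1-R_\sigma^2)\frac{(x+\Delta_\sigma)^2}{1+\Delta_\sigma},
\label{eq.1}\\
2\frac{\alpha}{\Delta}I_2&=\sqrt{\frac{1+\Delta_\sigma^*}{\Delta_\sigma^*}}\,R_\sigma\,
\frac{x+\Delta_\sigma}{\sqrt{\Delta_\sigma(1+\Delta_\sigma)}},\label{eq.2}\\
2\frac{\alpha}{\Delta}Q(1-\sigma^2)I_3&=\Big(1-x\frac{1-R_\sigma^2}{1-R_u^2}\Big)
\frac{x+\Delta_\sigma}{1+\Delta_\sigma},\label{eq.3}\\
\frac{R_\sigma^2}{1-R_\sigma^2}&=\frac{\Delta_\sigma^*}{\Delta}\,\frac{R_u^2}{1-R_u^2},\label{eq.4}\\
\frac{R_u}{R_\sigma}&=\frac{x\Delta}{\sqrt{\Delta_\sigma\Delta_\sigma^*}} .\label{eq.5}
\end{align}

To see that they are equivalent to (\ref{eq.sp}), regard $d_1,d_2>0$ as free for a
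moment. Given the second relation in (\ref{eq.sp}), the third says
$1/d_1+\Delta/d_2=1$. That is, $d_1=(x+\Delta_\sigma)/x$ and
$d_2=\Delta(x+\Delta_\sigma)/\Delta_\sigma$ for a unique $x>0$. After substituting
(\ref{eq.dict}), the first two relations for $j=2$ become (\ref{eq.2}) and
(\ref{eq.1}). Given these, the two relations for $j=1$ state that $d_jr_j/e_j$ and
$\delta_jr_j^2/(e_jp_j)^2$ do not depend on $j$. These are (\ref{eq.5}) and
(\ref{eq.4}).

It remains to match (\ref{eq.3}) with the formula for $d_j$. The four equations just
obtained give $x(1-R_\sigma^2)/(1-R_u^2)=d_1/d_2$. Also
$Q=|\bar v_2|^2/(\sigma^2\bar w^2)$. With $\nu_0=2\alpha I_3/\bar w^2>0$, equation
(\ref{eq.3}) thus becomes $d_2-\nu_0/\sigma^2=d_1-\nu_0$. Moreover, by
(\ref{eq.parts}),
\[
\sum_j(d_j-\nu_0/\sigma_j^2)\,|\bar v_j|^2=\alpha mR+\alpha q-\alpha\tk\,\E U=\alpha\rho .
\]
So (\ref{eq.3}) implies $d_j=\alpha\rho+\nu_0/\sigma_j^2$. Conversely, if
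$d_j=\alpha\rho+\nu/\sigma_j^2$, the same sum forces $\nu=\nu_0$, and (\ref{eq.3})
follows. Finally, the limits (\ref{eq.limits}) are those of~\cite{RG}, since
\[
\frac{\tk}{\bar w}=\tk\sqrt{(1-Q)(1+\Delta_\sigma)},\qquad
R=\frac{R_u+\sqrt{\Delta_\sigma\Delta_\sigma^*}\,R_\sigma}
{\sqrt{(1+\Delta_\sigma)(1+\Delta_\sigma^*)}},\qquad
\rho=2\int_{-\infty}^{\tk}H\Big(\frac{-tR}{\sqrt{1-R^2}}\Big)Dt .
\]

To sum up, (\ref{eq.sp}) has a solution, and for two subspaces it is the system
(\ref{eq.1})--(\ref{eq.5}) in other variables. It also covers the teachers $Q^*=0$ and
$Q^*=1$, for which that system is singular. What is left to prove is that the MMH
converges to the solution, and that there is only one.

\section{Results}
\label{sec:results}

Fix any solution of (\ref{eq.sp}) and put $K=\nu\Sigma^{-1}$. The MMH is given by the
unique minimizer of $v\cdot Kv$ under the constraints $Yv\ge\tk\one$, which are
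feasible because $Ye=s>0$. Its optimality conditions are $Kv=Y^T\lambda$ and
$Yv=\tk\one+\zeta$, with $\lambda,\zeta\ge0$ and $\lambda\cdot\zeta=0$. We encode both
vectors in one $t\in\RR^M$ through $\lambda=t_+$ and $\zeta=(-t)_+$, and we write
$S=\{\mu:t_\mu>0\}$. The conditions say that $X=(v,t)$ is a zero of the piecewise
affine map
\begin{equation}
F_Y(X)=\big(Kv-Y^T\lambda,\;Yv-\tk\one-\zeta\big).
\label{eq.F}
\end{equation}

This zero, denoted $X_Y$, is almost surely nondegenerate. Indeed, by Carath\'eodory's
theorem we can choose $\lambda$ so that the rows $Y_S$ are linearly independent. Then
$v=\tk K^{-1}Y_S^T(Y_SK^{-1}Y_S^T)^{-1}\one$. For each fixed $S$ this vector is
independent of the other rows, which have densities, so almost surely none of them
saturates its constraint. Thus no $t_\mu$ vanishes, $S$ is the set of SVs, and $X_Y$
is unique. Near $X_Y$ the map $F_Y$ is affine, with determinant
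$\det K\,\det(Y_SK^{-1}Y_S^T)>0$.

We now introduce the auxiliary problem. Let $g$ and $z$ be standard Gaussian vectors
of $e^\perp$ and of $\RR^M$, independent of each other and of $s$ and $G$. Let $\Pi$
be the projection on $e^\perp$, and put $\hat v=\Pi v/|\Pi v|$ and
$\hat\lambda=\lambda/|\lambda|$. Define $F_0(X)$ by replacing $Y$ in (\ref{eq.F}) with
\[
Y_0=se^T+z\hat v^T+\hat\lambda g^T .
\]
This matrix depends on $X$, and
\begin{equation}
Y_0^T\lambda=(s\cdot\lambda)e+(z\cdot\lambda)\hat v+|\lambda|g,\qquad
Y_0v=(e\cdot v)s+|\Pi v|z+(g\cdot v)\hat\lambda .
\label{eq.Y0}
\end{equation}
The map $F_0$ is smooth on the open set
$\Omega=\{X:\ g\cdot v>0>z\cdot\lambda,\ t_\mu\ne0\text{ for all }\mu\}$. For
$X,X'\in\Omega$, expanding the scalar product gives
\begin{align}
\big(F_0(X)-F_0(X')\big)\cdot(v-v',\lambda-\lambda')
={}&(v-v')\cdot K(v-v')+\zeta\cdot\lambda'+\zeta'\cdot\lambda\nonumber\\
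&-\big[(z\cdot\lambda)|\Pi v'|+(z\cdot\lambda')|\Pi v|\big](1-\hat v\cdot\hat v')\nonumber\\
&+\big[(g\cdot v')|\lambda|+(g\cdot v)|\lambda'|\big](1-\hat\lambda\cdot\hat\lambda') .
\label{eq.mono}
\end{align}
Each line on the right is nonnegative. In particular, \emph{$F_0$ is injective on
$\Omega$}. For if $F_0(X)=F_0(X')$, then (\ref{eq.mono}) gives $v=v'$ and
$\hat\lambda=\hat\lambda'$. The component of $F_0$ along $e$ gives
$s\cdot\lambda=s\cdot\lambda'$, so $\lambda=\lambda'$ because $s>0$. The last $M$
components then give $\zeta=\zeta'$.

The passage from $F_Y$ to $F_0$ rests on the following fact about determinants.

\medskip\noindent\textbf{Lemma 1.} \emph{Let $J$ be a real square matrix with $J+J^T$
positive semidefinite. Let $P_\cA,P_\cB$ be the projections on two orthogonal
subspaces. Let $\Gamma=Z-Z^T$, where $Z$ is a standard Gaussian matrix from $\cA$ to
$\cB$, extended by zero. Then there are numbers $c_k\ge0$ such that, for all
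$\chi,\chi'\ge0$,}
\begin{equation}
\E\det(J+\Gamma)=\sum_kk!\,c_k,\qquad
\det(J+\chi P_\cA+\chi'P_\cB)\ge\sum_kc_k(\chi\chi')^k .
\label{eq.det}
\end{equation}

\noindent\emph{Proof.} Use an orthonormal basis containing bases of $\cA$ and $\cB$.
A principal submatrix of $J$ has no negative eigenvalue, so its determinant is
nonnegative. Let $c_k$ be the sum of the principal minors of $J$ obtained by deleting
$k$ indices of $\cA$ and $k$ indices of $\cB$. Expand the second determinant in powers
of $\chi$ and $\chi'$. Dropping the terms with unequal powers gives the inequality.

The first determinant is the sum, over sets of rows $\cI$ and of columns $\cI'$ of
equal size, of $\pm\det\Gamma[\cI,\cI']\,\det J[\cI^c,\cI'^c]$. The sign is $+$ when
$\cI=\cI'$. Reversing a basis vector preserves the law of $\Gamma$, so the terms with
$\cI\ne\cI'$ have mean zero. The minor $\det\Gamma[\cI,\cI]$ vanishes unless $\cI$
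consists of $k$ indices of $\cA$ and $k$ of $\cB$, for some $k$. In that case it is the
square of a $k\times k$ standard Gaussian determinant, whose mean is $k!$.
\hfill$\square$\medskip

For $f\in\RR^{\tilde N}$ and $f'\in\RR^M$ we use the norm
$\|(f,f')\|=\max(|f|,\max_\mu|f'_\mu|)$. The next statement holds at every size
$\tilde N\ge2$, $M\ge1$.

\medskip\noindent\textbf{Lemma 2.} \emph{For every open set
$B\subset\RR^{\tilde N+M}$ and every $\eta>0$,}
\begin{equation}
\PP(X_Y\in B)\le\sqrt{2\pi}\;\E\Big[(|g|+|z|)\,
1\big\{\|F_0(X)\|<\eta\text{ for some }X\in B\cap\Omega\big\}\Big].
\label{eq.comp}
\end{equation}

\noindent\emph{Proof.} Call $X$ regular if $\Pi v\ne0$, $\lambda\ne0$ and no $t_\mu$
vanishes. Fix a regular $X$. The variables $a=g\cdot\hat v$ and $b=-z\cdot\hat\lambda$
are independent standard Gaussians, and $X\in\Omega$ means $a,b>0$. Put
$\omega=\sqrt{2\pi}\,(a+b)\,1\{a,b>0\}$. We claim that for every measurable
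$\psi\ge0$,
\begin{equation}
\E\big[\psi(F_Y(X))\,|\det F_Y'(X)|\big]\le
\E\big[\omega\,\psi(F_0(X))\,|\det F_0'(X)|\big].
\label{eq.point}
\end{equation}

The map $(a,b)\mapsto(y,W)=(a-b,ab)$ is a bijection from the positive quadrant onto
$\RR\times(0,\infty)$, with Jacobian $a+b$. Since $a^2+b^2=y^2+2W$,
\begin{equation}
\omega\,Da\,Db=Dy\;e^{-W}dW .
\label{eq.tilt}
\end{equation}
So $\omega$ is a probability density. Under it $y$ is a standard Gaussian and $W$ is an
independent exponential variable, with moments $k!$.

Let $\cA=\{e,v\}^\perp$ and $\tilde G=(I-\hat\lambda\hat\lambda^T)GP_\cA$. We have
\[
Y_0+\tilde G=se^T+(I-\hat\lambda\hat\lambda^T)z\,\hat v^T+\hat\lambda(P_\cA g)^T
+y\,\hat\lambda\hat v^T+\tilde G .
\]
Under $\omega$, the last four terms are the four independent blocks of a standard
Gaussian matrix on $e^\perp$, split along $\hat\lambda$ and $\hat v$. Hence
$Y_0+\tilde G$ has the law (\ref{eq.Y}), and $Y_0,\tilde G,W$ are independent. We may
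therefore compute the left side of (\ref{eq.point}) under $\omega$, with
$Y=Y_0+\tilde G$. As $\tilde Gv=0$ and $\tilde G^T\lambda=0$, this gives
$F_Y(X)=F_0(X)$, a function of $Y_0$ alone.

In both Jacobian matrices the column of $t_\mu$, for $\mu\notin S$, is the
corresponding unit vector. So only the variables $(v,t_S)$ matter. Let $\cB$ be the
orthogonal complement of $\lambda$ in $\RR^S$. Differentiating (\ref{eq.F}) and
(\ref{eq.Y0}) gives
\[
\det F_Y'(X)=\det(J+\Gamma),\qquad \det F_0'(X)=\det(J+\chi P_\cA+\chi'P_\cB),
\]
where
\[
J=\begin{pmatrix}K&-(Y_0)_S^T\\(Y_0)_S&0\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}0&-\tilde G_S^T\\ \tilde G_S&0\end{pmatrix},\qquad
\chi=\frac{b\,|\lambda|}{|\Pi v|},\qquad \chi'=\frac{a\,|\Pi v|}{|\lambda|}.
\]
Both determinants are nonnegative, because both matrices have positive semidefinite
symmetric part. The matrix $\tilde G_S$ is standard Gaussian from $\cA$ to $\cB$, and
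$\chi\chi'=W$. Given $Y_0$, Lemma 1 shows that the mean of the first determinant is
$\sum_kk!\,c_k$. This is also the mean of $\sum_kc_kW^k$, which is at most the mean of
the second. This proves (\ref{eq.point}).

Now let $\psi_\varepsilon$ be the uniform probability density on the ball
$\|\cdot\|<\varepsilon$. Near $X_Y$ the map $F_Y$ is affine and invertible, and almost
every point is regular. So if $X_Y\in B$, the integral of
$\psi_\varepsilon(F_Y)\,|\det F_Y'|$ over the regular points of $B$ is at least $1$ for
all small $\varepsilon$. Fatou's lemma, (\ref{eq.point}) and the bound
$a+b\le|g|+|z|$ give
\[
\PP(X_Y\in B)\le\liminf_{\varepsilon\to0}\sqrt{2\pi}\;
\E\Big[(|g|+|z|)\int_{B\cap\Omega}\psi_\varepsilon(F_0(X))\,|\det F_0'(X)|\,dX\Big].
\]
Since $F_0$ is injective on $\Omega$, the inner integral equals
$\int_{F_0(B\cap\Omega)}\psi_\varepsilon\le1$. For $\varepsilon\le\eta$ it vanishes
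outside the event in (\ref{eq.comp}). \hfill$\square$\medskip

It remains to locate the approximate zeros of $F_0$. One of them can be written down
from the solution of (\ref{eq.sp}). Let $g_j$ be the component of $g$ in subspace $j$,
and set
\[
T_\mu=Rs_\mu+pz_\mu,\qquad \lambda^0_\mu=\frac{(\tk-T_\mu)_+}{N},\qquad
\zeta^0_\mu=(T_\mu-\tk)_+,\qquad
v^0=\sum_j\Big(r_jn_j+p_j\frac{g_j}{\sqrt{\delta_jN}}\Big).
\]
These define a point $X^0$. We write $\approx$ for equality up to $O(N^{-1/3})$. From
now on we discard events of probability $O(N^{-k})$ for every $k$. Markov's inequality
for high moments of independent sums, together with (\ref{eq.parts}), gives
\[
s\cdot\lambda^0\approx\alpha(m-R\rho),\quad z\cdot\lambda^0\approx-\alpha p\rho,\quad
N|\lambda^0|^2\approx\alpha q,\quad \one\cdot\lambda^0\approx\alpha\,\E U,\quad
\frac{|g_j|^2}{N}\approx\delta_j,\quad \frac{n_j\cdot g_j}{\sqrt N}\approx0 .
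\]
Also $|s_\mu|,|z_\mu|\le\ln N$ for all $\mu$. It follows that the order parameters of
$v^0$ are $\approx\bar v$, that $e\cdot v^0\approx R$ and $|\Pi v^0|\approx p$, and that
$g\cdot v^0/\sqrt N\approx h\cdot\bar v=\sqrt{\alpha q}$. Thus $X^0\in\Omega$. Inserting
these estimates in (\ref{eq.Y0}) and using (\ref{eq.sp}), we get
\begin{align*}
Y_0^T\lambda^0&\approx\alpha(m-R\rho)e-\alpha\rho(v^0-Re)+\sqrt{\alpha q/N}\,g=Kv^0
&&\text{in Euclidean norm},\\
(Y_0v^0)_\mu&=T_\mu+(\tk-T_\mu)_++O(N^{-1/3}\ln N)=\tk+\zeta^0_\mu+O(N^{-1/3}\ln N)
&&\text{uniformly in }\mu .
\end{align*}
Hence $\|F_0(X^0)\|<\eta$ for large $N$, where we now take $\eta=N^{-1/4}$.

Every other $X\in\Omega$ with $\|F_0(X)\|<\eta$ has nearly the same weights. Below,
$C$ and $C'$ denote constants independent of $N$ and $X$. The identity
$F_0(X)\cdot(v,\lambda)=v\cdot Kv-\tk\,\one\cdot\lambda$ gives
$(\tk-\eta)\,\one\cdot\lambda\le v\cdot Kv+\eta|v|$. So
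$\one\cdot\lambda\le C(1+|v-v^0|^2)$, and (\ref{eq.mono}) yields
\[
|v-v^0|^2\le C\eta\,\big(|v-v^0|+\one\cdot\lambda+\one\cdot\lambda^0\big)
\le C'\eta\,\big(1+|v-v^0|^2\big).
\]
Therefore $|v-v^0|=O(N^{-1/8})$. The last $M$ components of $F_0(X)$ then give,
uniformly in $\mu$,
\[
\zeta_\mu-\frac{g\cdot v}{|\lambda|}\,\lambda_\mu=T_\mu-\tk+O(N^{-1/8}\ln N).
\]
The left side is negative exactly when $\mu\in S$. So for any fixed $\varepsilon>0$ and
large $N$, the fraction $|S|/M$ lies between the empirical frequencies of
$T_\mu<\tk-\varepsilon$ and of $T_\mu<\tk+\varepsilon$. These are
$\approx\PP(T<\tk\mp\varepsilon)$, which tend to $\rho$ with $\varepsilon\to0$.

We can now finish the proof of the theorem. Fix $\varepsilon_0>0$. Let $B$ be the open
set of points $X$ with no vanishing $t_\mu$ such that either the order parameters of
$v$ differ from $\bar v$, or $|S|/M$ differs from $\rho$, by more than
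$\varepsilon_0$. We have just shown that the event in (\ref{eq.comp}) has probability
$O(N^{-k})$ for every $k$. Since $\E(|g|+|z|)^2=O(N)$, the Cauchy--Schwarz inequality
gives the same estimate for $\PP(X_Y\in B)$. By the Borel--Cantelli lemma, the order
parameters of the minimizer tend almost surely to $\bar v$, and $\rho_{SV}\to\rho$. In
particular $|v|\to1$, and the other two limits in (\ref{eq.limits}) follow from
$\kappa_{max}=\tk/|\Sigma^{-1/2}v|$ and $\epsilon_g=\pi^{-1}\arccos(e\cdot v/|v|)$.

The averages converge as well. All the normalized quantities are bounded, except
$\kappa_{max}$, and $\kappa_{max}\le|M^{-1}\sum_\mu\tau^\mu\xi^\mu|$ has a bounded
second moment.

Finally, the solution of (\ref{eq.sp}) fixed at the start was arbitrary, whereas the
MMH and its margin do not depend on it. All solutions therefore have the same $\bar v$
and the same $\tk/\bar w$, hence the same $\tk$. The equation for $p_1$ then determines
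$\nu$. This proves uniqueness and completes the proof.

\section{Discussion}
\label{sec:discussion}

The whole probabilistic difficulty lies in inequality (\ref{eq.point}), and the reason
it holds is visible in (\ref{eq.det}) and (\ref{eq.tilt}). At a given point $X$, the
optimality conditions see only one row and one column of the Gaussian matrix. The rest
of the matrix enters through the Jacobian alone, where it contributes $k!$ for each $k$
pairs of directions. The auxiliary problem has one more Gaussian variable than that row
and column require. This spare variable supplies the product $W=\chi\chi'$ of the two
reaction coefficients of the cavity method, and the moments of $W$ are precisely $k!$.

It is useful to compare this with the min-max method, even when that method is
specialized to two subspaces. It starts from Y.~Gordon's inequality, which has its own
proof by Gaussian interpolation. It confines the variables to compact sets and exchanges
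minimum and maximum to obtain the reverse bound. It then finds the limit of the
auxiliary value, and uses a uniqueness or strong convexity argument to pass from values
to weights. The fraction of SVs is not a continuous function of the weights, and calls
for a further argument. Here Lemmas 1 and 2, proved in full, replace the comparison
theorem, and the other steps reduce to checking one explicit point. Since
(\ref{eq.comp}) applies to any open set of weights and multipliers, the SVs are counted
along with the overlaps, and uniqueness comes out as a consequence. In contrast with the
Kac--Rice proof of~\cite{AMS}, no spectral distribution or rate function appears, and
the hard constraints need no smoothing. On the other hand,
Refs.~\cite{MRSY,Loureiro,AMS} cover covariances, label models or losses that we have
not considered.

The number of subspaces plays no role in the proof, so (\ref{eq.sp}) also provides the
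equations for polynomial SVMs of higher order, which were left unwritten in~\cite{RG}.
If $R_j$ denotes the cosine between student and teacher in subspace $j$, they give
\[
\frac{R_j^2}{1-R_j^2}=\frac{\alpha m^2}{q}\,\frac{e_j^2}{\delta_j}.
\]
This extends (\ref{eq.4}). At any $\alpha$, the subspaces are ranked by the teacher's
signal per dimension, $e_j^2/\delta_j$, as anticipated in that paper.

The theorem concerns the Gaussian model, as does the calculation of~\cite{RG}. That
actual products of inputs behave like independent Gaussian features is a modelling
assumption, tested there by simulations, and we do not prove it. We treat $x$ as an
auxiliary unknown, without using its interpretation in terms of replica overlaps. The
exponent $1/8$ was chosen for brevity and is not meant to be sharp.

\section{Conclusion}
\label{sec:conclusion}

We proved that the equations of Risau-Gusman and Gordon have a unique solution, and
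that it gives the limiting margin, overlaps, generalization error and fraction of
Support Vectors. This holds for every training set size $\alpha$, every inflation factor
and variance, and every realizable teacher, and it extends to any number of subspaces.

The proof compares the densities of two optimizers instead of the values of two
optimization problems. For the maximal margin hyperplane this needs only a change of
variables, an expansion in minors, one monotonicity identity and the law of large
numbers.

\begin{thebibliography}{99}

\bibitem{Gardner} E. Gardner, J. Phys. A \textbf{21}, 257 (1988).

\bibitem{CV} C. Cortes and V. Vapnik, Machine Learning \textbf{20}, 273 (1995).

\bibitem{DOS} R. Dietrich, M. Opper and H. Sompolinsky, Phys. Rev. Lett. \textbf{82},
2975 (1999).

\bibitem{BG} A. Buhot and M. B. Gordon, \emph{Learning properties of Support Vector
Machines}, arXiv:cond-mat/9802179.

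\bibitem{RG} S. Risau-Gusman and M. B. Gordon, \emph{Generalization properties of finite
size polynomial Support Vector Machines}, arXiv:cond-mat/0002071.

\bibitem{Gordon} Y. Gordon, Israel J. Math. \textbf{50}, 265 (1985); Lecture Notes in
Math. \textbf{1317}, 84 (1988).

\bibitem{Stojnic} M. Stojnic, \emph{Another look at the Gardner problem},
arXiv:1306.3979.

\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi, \emph{The Gaussian min-max
theorem in the presence of convexity}, arXiv:1408.4837.

\bibitem{MRSY} A. Montanari, F. Ruan, Y. Sohn and J. Yan, \emph{The generalization error
of max-margin linear classifiers}, arXiv:1911.01544.

\bibitem{Loureiro} B. Loureiro, C. Gerbelot, H. Cui, S. Goldt, F. Krzakala, M. M\'ezard
and L. Zdeborov\'a, \emph{Learning curves of generic features maps for realistic datasets
with a teacher-student model}, arXiv:2102.08127.

\bibitem{GMH} R. Ghane, V. Malik and B. Hassibi, \emph{A convex Gaussian min-max theorem
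for matrix variables}, arXiv:2612.44434.

\bibitem{MBB} A. Maillard, G. Ben Arous and G. Biroli, \emph{Landscape complexity for the
empirical risk of generalized linear models}, arXiv:1912.02143.

\bibitem{AMS} K. Asgari, A. Montanari and B. Saeed, \emph{Local minima of the empirical
risk in high dimension: General theorems and convex examples}, arXiv:2502.01953.

\bibitem{GG} C. D. Godsil and I. Gutman, \emph{On the matching polynomial of a graph}, in
\emph{Algebraic Methods in Graph Theory} (North-Holland, 1981).

\bibitem{Minty} G. J. Minty, Duke Math. J. \textbf{29}, 341 (1962).

\bibitem{Mezard} M. M\'ezard, J. Phys. A \textbf{22}, 2181 (1989).

\bibitem{MH} V. Malik and B. Hassibi, \emph{Deriving approximate message passing from the
convex Gaussian min-max theorem}, arXiv:2606.27769.

\end{thebibliography}

\end{document}
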